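# ITERATED MODIFIED HISTOGRAMS WITHOUT EARLY STOPPING: ORACLE INEQUALITIES AND RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berlinet and Biau proposed feeding Barron's modified histogram back as its own reference density. They asked whether this is useful and which iterate should be kept. We give conditions under which one can keep the last one. Suppose that the number $m$ of cells divides the sample size $n$, that $m^2\ln^3 n/n$ is small, and that the true density $f$ has a finite Rényi divergence of some order greater than one from the initial reference $g$. With high probability, the information divergence error of the stationary density is then at most $1+\varepsilon$ times that of the best iterate, plus $O(m^2\ln^3 n/n)$. If moreover $f/g$ is piecewise monotone and $m\asymp n^{1/3}$, this error is at most $n^{-1/3+o(1)}$, whereas the exponent of the non-iterated estimate can be arbitrarily small. For Hölder ratios bounded away from zero and a suitable divisor $m$, the stationary density attains the minimax rate up to logarithms. Without divisibility, the error can tend to infinity along the trajectory.

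**Keywords.** Modified histogram estimate, dynamical system, information divergence, oracle inequality, overfitting.

**AMS subject classification.** 62G07, 62G20.

## 1 Introduction

The *information divergence* of a density $f$ on the real line from a density $g$ is
$$D(f,g)=\int f\ln\frac fg\ \in[0,\infty].$$
As a loss function it dominates half the squared $L_1$ distance, and it heavily penalizes estimates that put too little mass where $f$ lives. Barron [2] designed the *modified histogram* for this loss. Given independent observations $X_1,\dots,X_n$ with density $f$:

- take a reference density $g$ and an integer $2\le m\le n$;
- divide the line into consecutive intervals $A_1,\dots,A_m$ of probability $1/m$ under $g$;
- writing $N(A)$ for the number of observations in $A$, set
$$Bg(x)=\frac{N(A_i)+1}{n/m+1}\,g(x),\qquad x\in A_i .$$

Barron, Györfi, and van der Meulen [3] showed that
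$$D(f,Bg)\to0\ \text{ a.s. whenever } D(f,g)<\infty,\ m\to\infty \text{ and } n/m\to\infty. \tag{1}$$
Data-driven choices of the parameters are studied in [5] and [6].

Since $Bg$ should be a better guess than $g$, Berlinet and Biau [4] considered the trajectory $\{B^pg\}_{p\ge0}$, with the same sample at each step. Their aim was to find an iterate that nearly minimizes $D(f,B^pg)$, and to learn whether iterating brings any gain. They proved that the trajectory becomes stationary if $m$ divides $n$ and a condition (H) on the trajectory holds, and they left the statistical questions open. Rouvière [10] later selected an iterate for the $L_1$ loss by a combinatorial method. To our knowledge, even the consistency of the stationary density has not been established.

There is reason to doubt it. Every nontrivial step increases the likelihood of the same data and adds up to $m-1$ discontinuities, so about $n/m$ steps could produce as many parameters as observations. The scheme is a form of boosting (compare [1], [8]), for which early stopping is the usual safeguard [13].

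We show that this safeguard is unnecessary when $m$ divides $n$, $m^2\ln^3n/n$ is small and $f/g$ satisfies a moment condition: the stationary density is nearly as good as the best iterate. We also show that it can be far better than $Bg$. The main idea is to construct *one* density $\tilde f$, close to $f$ and independent of $g$, from which no application of $B$ can move away by more than $O(m^2\ln^2n/n^2)$. Overfitting therefore takes nearly $(n/m)^2$ steps, and under our conditions the trajectory stops sooner.

Section 2 describes the system and shows that it can overfit. Section 3 states the results, and Section 4 contains their proofs.

## 2 The iteration and its frozen quantiles

Fix an open interval outside which $f$ vanishes, and write $\pm\infty$ for its ends. Let $\mathcal D$ be the set of densities that are positive on this interval and zero elsewhere. For $g\in\mathcal D$, put $g_p=B^pg$. The measures with densities $f,g,g_p$ are $\mu,\nu,\nu_p$, and their distribution functions are $F,G,G_p$. Set
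$$k=n/m,\qquad K=k+1,\qquad J_j=[X_{(j)},X_{(j+1)}[\quad(0\le j\le n),$$
where the $X_{(j)}$ are the order statistics, $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. We assume that every $\mu(J_j)$ is positive, which is almost surely true.

Let $q_i=G^{-1}(i/m)$, $A_i=\,]q_{i-1},q_i]$ and $d_i=N(]-\infty,q_i])-ik$. On $A_i$, the function $\alpha=Bg/g$ equals
$$\alpha_i=\frac{N(A_i)+1}{K}=1+\frac{d_i-d_{i-1}}K\ \in[1/n,m].$$
A superscript $p$ refers to the same objects for $g_p$. Summing over cells gives
$$G_{p+1}(q_i^p)=\frac im+\frac{d_i^p}{n+m}. \tag{2}$$
Thus, as observed in [4], a quantile moves left if $d_i>0$, moves right if $d_i<0$, and never moves again if $d_i=0$. In the last case we call the index $i$ *frozen*. The indices $0$ and $m$ are always frozen. Let $T(g)$ be the first time at which all indices are frozen. When it is finite, $g_\infty=g_{T(g)}$ is the *stationary density* of the trajectory.

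The next result shows that iterating can ruin the estimate. Its hypothesis holds for every $g$ when $m=2$ and $n$ is odd.

**Proposition 1** *Suppose that $m$ is even, that $2k$ is an odd integer and that all even indices are frozen for $g$. For odd $i$, let $\mu_i^-$ and $\mu_i^+$ be the $\mu$-measures of the two parts into which $]q_{i-1},q_{i+1}]$ is divided by the median of the observations it contains. Then*
$$\liminf_{p\to\infty}\frac{D(f,g_p)}p\ \ge\ \frac1{4K^2}\sum_{i\text{ odd}}\min(\mu_i^-,\mu_i^+)>0 .$$

**Proof.** We may assume $D(f,g)<\infty$. Fix an odd $i$ and let $x^*$ be the median in question. At every step $|d_i|\ge1/2$. The cell containing $x^*$ is multiplied by $1+|d_i|/K$ and the other one by $1-|d_i|/K$.

For $q_{i-1}<x<x^*$, consider $\pi_p=\nu_p(]x,x^*])/\nu_p(]q_{i-1},x^*])$. Since $\alpha^p$ is nondecreasing on $]q_{i-1},x^*]$, the sequence $\pi_p$ is nondecreasing. If $q_i^p\le x$, its numerator is multiplied by at least $1+1/(2K)$ and its denominator does not increase. As $\pi_p\le1$, this happens finitely often. The same argument applies on the right, so $q_i^p\to x^*$.

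Let $a_p=\prod_{t<p}\alpha_i^t$ and $b_p=\prod_{t<p}\alpha_{i+1}^t$. On $]q_{i-1},x]$ the function $g_p/a_p$ is eventually independent of $p$, so $a_p$ is bounded. Likewise $b_p$ is bounded. Moreover $a_pb_p\le e^{-p/(4K^2)}$. By bounded convergence,
$$\int_{q_{i-1}}^{q_{i+1}}f\ln\frac g{g_p}=-\mu_i^-\ln a_p-\mu_i^+\ln b_p+o(p)\ge\frac{p\min(\mu_i^-,\mu_i^+)}{4K^2}+o(p).$$
Sum over odd $i$. ∎

## 3 Oracle inequalities and asymptotic results

Lemma 1 below defines an event $\Omega_n$ of probability at least $1-n^{-2}$, which depends neither on $m$ nor on $g$. The first two theorems hold on this event for all reference densities at once, so $g$ may be chosen after seeing the data. They require no regularity of $f$.

**Theorem 1** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. If $n\ge Cm\ln^3n$, then on $\Omega_n$, for all $g\in\mathcal D$ and $p\ge0$,*
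$$D(f,B^pg)\le(1+\varepsilon)D(f,g)+C\,\frac{m^2\ln^2n}n\Big(1+\frac pn\Big).$$

In this setting the lower bound of Proposition 1 is of order $m^2/n^2$. The coefficient of $p$ is therefore sharp up to the factor $\ln^2n$.

When $m$ divides $n$, the dependence on $p$ can be removed. Divisibility can always be arranged by discarding fewer than $m$ observations, as suggested in [4]. Put
$$\Lambda(g)=\big(1+D(f,g)\big)\ln n+\frac1m\sum_{i=1}^{m-1}\ln\frac1{\nu(J_{ik})}.$$

**Theorem 2** *For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. If $m$ divides $n$ and $n\ge Cm^2\ln^3n$, then on $\Omega_n$, for every $g\in\mathcal D$ with $D(f,g)<\infty$, we have $T(g)\le Cn\Lambda(g)$ and*
$$D(f,g_{p'})\le(1+\varepsilon)D(f,g_p)+C\Lambda(g)\frac{m^2\ln^2n}n\qquad\text{for all }0\le p\le p'\le\infty .$$

The factor $\Lambda(g)$ is logarithmic under a mild condition.

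**Assumption (R)** *For some $\gamma>0$, $\int f\,(f/g)^\gamma<\infty$.*

Indeed, Hölder's inequality then gives $\nu(A)\ge c\,\mu(A)^{1+1/\gamma}$ for all Borel sets $A$. On $\Omega_n$ we have $\mu(J_j)\ge n^{-5}$, and hence
$$\nu(J_j)\ge n^{-C}\quad(0\le j\le n),\qquad \Lambda(g)\le C\ln n. \tag{3}$$
So under (R) and the conditions of Theorem 2,
$$D(f,g_\infty)\le(1+\varepsilon)\min_{p\ge0}D(f,B^pg)+C\,\frac{m^2\ln^3n}n ,$$
where $C$ depends only on $\varepsilon$, $\gamma$ and the integral in (R). To this accuracy, the selection problem of [4] is solved by letting the system run until it stops.

The consistency theorem (1) also extends to the entire trajectory.

**Corollary 1** *Fix $f$ and $g\in\mathcal D$ with $D(f,g)<\infty$. Let $n\to\infty$ along integers having a divisor $m=m_n\to\infty$. Then $\sup_{p\ge1}D(f,B^pg)\to0$*

- *(a) in probability, if $m^3\ln^4n/n\to0$;*
- *(b) almost surely, if $\int f\,(\ln^+(f/g))^\rho<\infty$ for some $\rho>1$ and $m=O(n^\kappa)$ for some $\kappa<(\rho-1)/(2\rho-1)$.*

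Part (b) covers the customary choice $m\asymp n^{1/3}$ as soon as $\rho>2$.

We now turn to what is gained by iterating.

**Theorem 3** *Let $g\in\mathcal D$ satisfy (R), and suppose that $f/g$ is piecewise monotone with finitely many pieces. There is a constant $C=C(f,g)$ such that, if $m$ divides $n$ and $n\ge Cm^2\ln^3n$, then on $\Omega_n$*
$$D(f,g_p)\le e^{C\sqrt{\ln n}}\Big(\frac1m+\frac{m^2}n\Big)\qquad\text{for all }\ \sqrt{\ln n}+2\le p\le\infty .$$
*For $m\asymp n^{1/3}$ the bound is $n^{-1/3+o(1)}$, whatever the value of $\gamma$.*

No fixed number of steps achieves this. Take $g=\mathcal N(0,1)$ and $f=\mathcal N(0,\sigma^2)$ with $\sigma>1$, so that Theorem 3 applies. Let $\psi(t)=t-1-\ln t$. For every sample and every $m\le n$ we have $g_p\le n^pg$. Hence, for fixed $p\ge1$,
$$D(f,g_p)=\int f\,\psi(g_p/f)\ \ge\ \psi(1/2)\,\mu\{f\ge2n^pg\}=n^{-p/(\sigma^2-1)+o(1)} .$$
For $\sigma=10$, Barron's estimate cannot beat $n^{-1/99+o(1)}$, however the number of cells is tuned. The stationary density achieves $n^{-1/3+o(1)}$.

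When the reference is already well chosen, iterating costs little. The remainder of Theorem 2 then improves to $m/n$ up to logarithms, and $m$ may be much larger than $\sqrt n$.

**Theorem 4** *Let $g\in\mathcal D$ and $f=(v\circ G)\,g$, where $v\ge1/M$ and $|v(x)-v(y)|\le M|x-y|^s$ on $[0,1]$, with $M>1$ and $0<s\le1$. Let $a,\varepsilon>0$. There is a constant $C=C(a,\varepsilon,s,M)$ with the following property. If $n\ge C$, $m$ divides $n$ and $n^a\le m\le n^{1-a}$, then with probability at least $1-2n^{-2}$ we have $T(g)\le Cn\ln n$,*
$$D(f,g_{p'})\le(1+\varepsilon)D(f,g_p)+C\,\frac{m\ln^4n}n\qquad(0\le p\le p'\le\infty),$$
*and $\sup_{p\ge1}D(f,g_p)\le C(m^{-2s}+m\ln^4n/n)$.*

For $m\asymp(n/\ln^4n)^{1/(2s+1)}$ the last bound is of order $(\ln^4n/n)^{2s/(2s+1)}$. The minimax rate on this class is $n^{-2s/(2s+1)}$ [12].

We do not know whether $m^2/n$ can be replaced by $m/n$ in Theorem 2 for general $f$. Also, Theorems 2 and 4 give stationarity without condition (H) only in their stated ranges. They do not settle the conjecture of [4] for all $m$ and all samples.

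## 4 Proofs

The letter $C$ denotes constants that may change from line to line. They depend only on the parameters allowed in the statement being proved. We may always assume that $n$ is large.

### 4.1 The event $\Omega_n$

**Lemma 1** *There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which $\mu(J_j)\ge n^{-5}$ for all $j$, and the following bounds hold with an absolute constant. For every interval $A$,*
$$|N(A)-n\mu(A)|\le C\sqrt{\big(\min\{N(A),n\mu(A)\}+\ln n\big)\ln n}, \tag{4}$$
$$\Big|\ln\frac{N(A)+1}{n\mu(A)+1}\Big|\le\frac{C\ln n}{\sqrt{n\mu(A)+1}}. \tag{5}$$
*For every $g\in\mathcal D$, with $R(g)=\sum_i\int_{A_i}f\ln\dfrac f{m\mu(A_i)g}$,*
$$D(f,Bg)\le R(g)+C\frac{m\ln^2n}n\le D(f,g)+C\frac{m\ln^2n}n. \tag{6}$$

**Proof.** For (4) and the spacings we may take $\mu$ uniform on $[0,1]$. Each spacing is smaller than $t$ with probability at most $nt$. Apply Bernstein's inequality to the at most $n^2$ intervals with endpoints in $\mathbb Z/n$. Every interval lies between two of these (the inner one possibly empty) whose lengths differ by at most $2/n$. This gives (4) with $n\mu(A)$ in place of the minimum. That bound implies $n\mu(A)\le2N(A)+C\ln n$, and (4) follows.

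If $n\mu(A)\ge C\ln n$, then (5) follows from (4). Otherwise the left side of (5) is at most $\ln(C\ln n)$, which is enough.

Finally, $D(f,g)-R(g)=\sum_i\mu(A_i)\ln(m\mu(A_i))\ge0$. Using $x\ln(x/y)\le x-y+(x-y)^2/y$,
$$D(f,Bg)-R(g)=\ln\Big(1+\frac mn\Big)+\sum_i\mu(A_i)\ln\frac{n\mu(A_i)}{N(A_i)+1}\le\frac1n\sum_i\frac{(n\mu(A_i)-N(A_i)-1)^2}{N(A_i)+1}.$$
By (4), each term of the last sum is at most $C\ln^2n$. ∎

From now on we work on $\Omega_n$.

### 4.2 Proof of Theorem 1

We reweight $f$ on intervals delimited by order statistics, as in the method of statistically equivalent blocks [11]. The intervals are short near the empirical quantiles of order $i/m$ and grow geometrically away from them. There are few of them, so the new density is close to $f$. Yet its disagreement with the sample at $q_i$ is only a small fraction of $d_i$, up to a logarithmic term.

**Lemma 2** *Let $0<\varepsilon\le1$, $2\le L\le m$ and $k\ge C\ln^3n$. There is a density $\tilde f$ such that, for every $g\in\mathcal D$,*
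$$D(f,g)\le(1+\varepsilon)D(\tilde f,g)+C\frac{mL\ln^2n}n,\qquad D(\tilde f,g)\le(1+\varepsilon)D(f,g)+C\frac{mL\ln^2n}n, \tag{7}$$
*and such that $\xi(x)=n\int_{-\infty}^x\tilde f-N(]-\infty,x])$ satisfies*
$$|\xi(q_i)|\le\min\Big\{\frac K{112\ln n},\ \frac{|d_i|}{8L}+C\ln n\Big\},\qquad0\le i\le m. \tag{8}$$

**Proof.** *Construction.* Let $\lambda(t)=C_0\ln n+\operatorname{dist}(t,k\mathbb Z)/(2L)$, where $C_0=C_0(\varepsilon)$ is large. Put $r_0=0$ and $r_{j+1}=r_j+\lceil\lambda(r_j)\rceil$. Stop at the last term not exceeding $n$, and replace that term by $n$.

The lengths $\ell_j=r_j-r_{j-1}$ are at least $C_0\ln n$. Since $\lambda$ is $\frac14$-Lipschitz, $\ell_j$ is within an absolute factor of $\lambda(t)$ for all $t\in[r_{j-1},r_j]$. The number of pieces is therefore at most
$$C\int_0^n\frac{dt}{\lambda(t)}\le CmL\ln n .$$

Cut the line at the points $X_{(r_j)}$, $0<r_j<n$, into right-closed intervals $E_j$. Then $N(E_j)=\ell_j$. Define $\tilde f=wf$, where $w=\ell_j/(n\mu(E_j))$ on $E_j$. By (4), $|w-1|\le C\sqrt{\ln n/\ell_j}$ on $E_j$, with an absolute constant. Hence $|w-1|\le\delta$, where $\delta\le1/4$ can be made as small as we wish through $C_0$, and
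$$\int(w-1)^2f\le C\frac{mL\ln^2n}n. \tag{9}$$

*Proof of (8).* The function $\xi$ vanishes at the ends of each $E_j$. For $x\in E_j$ and $E=E_j\cap\,]-\infty,x]$, (4) gives
$$|\xi(x)|\le|w-1|\,n\mu(E)+|n\mu(E)-N(E)|\le C\sqrt{\ell_j\ln n}.$$
If $x=q_i$, then $ik+d_i\in[r_{j-1},r_j]$, so $\ell_j\le C\min\{k,\ \ln n+|d_i|/L\}$. The first bound in (8) follows from $k\ge C\ln^3n$. The second follows from the inequality between arithmetic and geometric means.

*Proof of (7).* We have $D(f,g)=\int_{\{f>0\}}f\psi(g/f)+\int_{\{f=0\}}g$, and likewise for $\tilde f$, which has the same zeros. Note that
$$\psi(ut)=\psi(t)+\psi(u)+(u-1)(t-1).$$
Since $\psi(t)\ge(\sqrt t-1)^2$, we also have $|t-1|\le2\sqrt{\psi(t)}+\psi(t)$. For $|u-1|\le2\delta$ it follows that
$$\psi(ut)\le(1+3\delta)\psi(t)+(2+1/\delta)(u-1)^2 .$$
Apply this with $(u,t)=(w,g/\tilde f)$ and with $(u,t)=(1/w,g/f)$. Integrating and using (9) gives (7) for small enough $\delta$. ∎

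If $a<b$ are consecutive frozen indices of $g$, we call $\{a+1,\dots,b\}$ a *block* of length $b-a$. The coefficients $\alpha_i$ of a block have average $1$. A block is *active* if its length is at least $2$, and $\alpha_i=1$ outside the active blocks. Let $\beta(g)$ be the number of active blocks and $S(g)$ their total length, and put
$$\Psi(g)=-\sum_{i=1}^m\ln\alpha_i=\sum_{i=1}^m\psi(\alpha_i)\ge0 .$$

**Lemma 3** *In the setting of Lemma 2, if all blocks of $g$ have length at most $L$, then*
$$n\int\tilde f\ln\frac{Bg}g\ \ge\ \frac{K\,\Psi(g)}{14\ln n}-C\,\frac{S(g)\ln^2n}K. \tag{10}$$

**Proof.** Both sides are sums over active blocks. Consider one of them, of length $l=b-a\le L$. With sums restricted to this block, put
$$\Phi=\sum\alpha_i\ln\alpha_i,\qquad\Psi=-\sum\ln\alpha_i,\qquad H=\sum|\alpha_i-1|,\qquad\xi^*=\max_{a\le i\le b}|\xi(q_i)|.$$
We use four facts:

- $H^2\le2l\Phi$, by Pinsker's inequality.
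- $|d_i|\le KH/2$ for $a\le i\le b$, because the numbers $\alpha_i-1$ sum to zero.
- $\sum|\ln\alpha_i|=2\sum\ln^+\alpha_i+\Psi\le H+\Psi$.
- $\Psi\le7\Phi\ln n$. To see this, write $\Phi=\sum\varphi(\alpha_i)$ with $\varphi(t)=t\ln t-t+1$. Comparing second derivatives gives $\psi\le2\varphi$ on $[1/2,\infty[$. On $[1/n,1/2]$ we have $\psi\le\ln n$ and $\varphi\ge1/7$.

Since $n\int_{A_i}\tilde f=K\alpha_i-1+\xi(q_i)-\xi(q_{i-1})$, the block contributes at least
$$K\Phi+\Psi-2\xi^*(H+\Psi)$$
to the left side of (10). The first bound in (8) gives $2\xi^*\Psi\le K\Phi/8$. The second gives
$$2\xi^*H\le\frac{KH^2}{8l}+CH\ln n\le\frac{3KH^2}{16l}+C\frac{l\ln^2n}K\le\frac38K\Phi+C\frac{l\ln^2n}K .$$
The contribution is thus at least $K\Phi/2-Cl\ln^2n/K$. The fourth fact concludes the proof. ∎

Now take $L=m$, so that Lemma 3 applies to every $g$. Since $S\le m$ and $\Psi\ge0$, iterating (10) gives
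$$D(\tilde f,g_p)\le D(\tilde f,g)+Cp\,\frac{m^2\ln^2n}{n^2}.$$
Applying (7) at both ends and renaming $\varepsilon$ proves Theorem 1. ∎

### 4.3 Proof of Theorem 2

We bound the number of steps by following the logarithms of the spacings $\nu_p(J_{ik})$. Sums of this kind are familiar from maximum spacing estimation [9].

**Lemma 4** *Suppose that $m$ divides $n$. For every $g\in\mathcal D$ and $P\ge1$,*
$$\frac1K\sum_{p<P}\beta(g_p)\le\sum_{i=1}^{m-1}\ln\frac1{\nu(J_{ik})}+\sum_{p<P}\Psi(g_p). \tag{11}$$

**Proof.** We first show that, for any points $x_i\in J_{ik}$,
$$\sum_{i\text{ not frozen}}\ln\alpha(x_i)\ge\frac{\beta(g)}K-\Psi(g). \tag{12}$$
Consider an active block with ends $a,b$. For $a\le i\le b$, put
$$c_i=\#\{j:a<j<b,\ x_j\le q_i\}-(i-a)+1 .$$
We have $x_j\le q_i$ if $jk<ik+d_i$, and $x_j>q_i$ if $jk>ik+d_i$. Since $ak\le ik+d_i\le bk$, it follows that
$$c_a=1,\qquad c_b=0,\qquad\lceil d_i/k\rceil\le c_i\le\lfloor d_i/k\rfloor+1 .$$
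In particular $d_i>d_j$ implies $c_i\ge c_j$. Hence $(c_i-c_{i-1})\ln\alpha_i\ge0$ throughout the block.

Let $i>a$ be the first index with $d_i\le0$. Either $d_i<0$ or $i=b$, so $c_i\le0$. Either $d_{i-1}>0$ or $i-1=a$, so $c_{i-1}\ge1$. Because the block is active, $d_{i-1}$ and $d_i$ are not both zero, so $d_i\le d_{i-1}-1$. For this index,
$$(c_i-c_{i-1})\ln\alpha_i\ge-\ln(1-1/K)\ge1/K .$$

Each cell $A_i$ of the block contains $1+c_i-c_{i-1}$ of the points $x_j$, $a<j<b$. Therefore
$$\sum_{a<j<b}\ln\alpha(x_j)\ge\frac1K+\sum_{a<i\le b}\ln\alpha_i .$$
Summing over active blocks gives (12).

Let $\tau_i$ be the minimum of $P$ and the time at which $i$ freezes. Choose $x_i\in J_{ik}$ at which $g_{\tau_i}/g$ does not exceed its $\nu$-average over $J_{ik}$. This average is at most $1/\nu(J_{ik})$. Apply (12) to $g_0,\dots,g_{P-1}$ with these points and add. The left sides sum to $\sum_i\ln(g_{\tau_i}(x_i)/g(x_i))$, which proves (11). ∎

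Theorem 2 is the case $L=m$ of the next lemma.

**Lemma 5** *Let $\varepsilon>0$. Suppose that $m$ divides $n$, $2\le L\le m$ and $k\ge CL\ln^3n$. If $D(f,g)<\infty$ and all blocks of $g$ have length at most $L$, then $T(g)\le Cn\Lambda(g)$ and*
$$D(f,g_{p'})\le(1+\varepsilon)D(f,g_p)+C\Lambda(g)\frac{mL\ln^2n}n\qquad(0\le p\le p'\le\infty).$$

**Proof.** Frozen indices remain frozen. So Lemma 3 applies to every $g_p$, with $S(g_p)\le L\beta(g_p)$. Let $Y$ be the left side of (11). Summing (10) over $p<P$ and using $D(\tilde f,g_P)\ge0$, we obtain
$$\sum_{p<P}\Psi(g_p)\le14\,m\,D(\tilde f,g)\ln n+\frac{CL\ln^3n}K\,Y .$$
By the hypothesis on $k$, the last term is at most $Y/2$. By (7), $D(\tilde f,g)\le2D(f,g)+C$. Substituting in (11) gives $Y\le Cm\Lambda(g)$, whatever $P$.

Since $\beta(g_p)\ge1$ for $p<T(g)$, we get $T(g)\le CKm\Lambda(g)\le Cn\Lambda(g)$. Summing (10) from $p$ to $p'-1$ now yields
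$$D(\tilde f,g_{p'})\le D(\tilde f,g_p)+C\Lambda(g)\frac{mL\ln^2n}n .$$
Apply (7) at both ends and rename $\varepsilon$. ∎

### 4.4 Proof of Corollary 1

By the Borel–Cantelli lemma, $\Omega_n$ almost surely holds for all large $n$. In view of (1) and Theorem 2 with $p=1$, it suffices to show that $\Lambda(g)m^2\ln^2n/n\to0$.

We use a version of the minimal function of Cruz-Uribe and Neugebauer [7]. Let $h=\ln^+(f/g)$, and let $h^\#(x)$ be the supremum of $\ln^+(\mu(J)/\nu(J))$ over nondegenerate intervals $J\ni x$.

If $\mu(J\cap\{h>t\})\le\mu(J)/2$, then $\nu(J)\ge e^{-t}\mu(J)/2$. By the Hardy–Littlewood maximal inequality on the line, the union of the intervals that violate this condition has $\mu$-measure at most $4\mu\{h>t\}$. Hence
$$\mu\{h^\#>t+\ln2\}\le4\mu\{h>t\}\qquad(t\ge0).$$
So $h^\#$ belongs to $L_1(\mu)$, and in case (b) to $L_\rho(\mu)$. On $\Omega_n$,
$$\Lambda(g)\le C\ln n+\frac Um,\qquad\text{where } U=\sum_{i=1}^{m-1}h^\#(X_{(ik)}).$$
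It remains to prove that $Um\ln^2n/n\to0$.

(a) The density of $X_{(j)}$ with respect to $\mu$ is $n\,\mathbf P\{\mathrm{Bin}(n-1,F(x))=j-1\}$. For $j=ik$ with $1\le i<m$, this binomial probability is at most $C/\sqrt k$, by Stirling's formula. Set aside the nearest such term on each side of the mode. By unimodality, each remaining term is at most the average of the next $k$ binomial probabilities in the direction of the mode, so these terms total at most $1/k$. Thus $\mathbf EU\le Cn/\sqrt k$, and
$$\mathbf EU\cdot\frac{m\ln^2n}n\le C\Big(\frac{m^3\ln^4n}n\Big)^{1/2}\to0 .$$

(b) By Hölder's inequality and the strong law of large numbers, almost surely
$$U\le m^{1-1/\rho}\Big(\sum_{j=1}^nh^\#(X_j)^\rho\Big)^{1/\rho}=O(m^{1-1/\rho}n^{1/\rho}).$$
The condition on $\kappa$ gives the result. ∎

### 4.5 Proof of Theorem 3

Put $P=\lceil\sqrt{\ln n}\,\rceil$ and $h_p=\ln(f/g_p)$. We show that $P$ steps remove all very heavy cells without creating much oscillation. Theorem 2 then controls the rest of the trajectory.

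**Step 1: heavy cells disappear.** We claim that
$$\max_i\mu(A_i^P)\le e^{C\sqrt{\ln n}}/m. \tag{13}$$
Let $E$ be an interval contained in a cell of $g_{p+1}$, with $N(E)>K$. A cell $A$ of $g_p$ has $\nu_{p+1}(A)=(N(A)+1)/(mK)$. So the cells of $g_p$ contained in $E$ hold at most $K$ observations in all. At most two other cells meet $E$, and one of them, say $A$, satisfies
$$N(E\cap A)+K\ge\tfrac12\,(N(E)+K).$$

Suppose that a cell of $g_P$ holds $2^P(\theta+1)K$ observations, with $\theta\ge1$. Going back $P$ times, we find an interval $E$ with $N(E)\ge\theta K$ that lies in a single cell of each of $g_0,\dots,g_{P-1}$. Then $\alpha^p\ge\theta$ on $E$ for all $p<P$. Since $E$ contains some $J_j$, (3) gives $1\ge\nu_P(E)\ge\theta^Pn^{-C}$. Hence $\theta\le e^{C\sqrt{\ln n}}$, and (13) follows from (4).

**Step 2: the oscillation grows at most geometrically.** Cover the line by consecutive closed intervals $I_1,\dots,I_m$ of $\mu$-measure $1/m$, with neighbours sharing an endpoint. For an interval $E$, let
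$$\omega(h,E)=\min\{1,\ \sup\nolimits_Eh-\inf\nolimits_Eh\},$$
with $\omega=1$ if $h$ takes the value $-\infty$ on $E$. This quantity is subadditive in $h$, and it is at most the sum of $\omega(h,I_j)$ over the $I_j$ that meet $E$. Put $V_p=\sum_j\omega(h_p,I_j)$.

The set $\{h_0<-\ln n\}$ has $\mu$-measure at most $1/n$. By (R), so does $\{h_0>C\ln n\}$. Neither set contains an $I_j$. Among the $I_j$ inside one monotonicity piece, at most two therefore meet these sets, and the others have total oscillation at most $C\ln n$. Only boundedly many $I_j$ are not inside a piece. Thus $V_0\le C\ln n$.

Fix $p$. Let $s_j$ be the number of cells of $g_p$ that meet $I_j$, and let $I_j^*$ be their union. Then $\sum_js_j\le3m$. If $s_j=1$, then $\alpha^p$ is constant on $I_j$. In general,
$$\omega(\ln\alpha^p,I_j)\le\omega(h_p,I_j^*)+C\sqrt{s_j/k}\,\ln n. \tag{14}$$
To prove (14) we may assume $\omega(h_p,I_j^*)<1$. For a cell $A\subset I_j^*$, the number $m\mu(A)$ is the $\nu_p$-average of $e^{h_p}$ over $A$. So the numbers $\ln(n\mu(A)+1)$ differ from one another by at most $\omega(h_p,I_j^*)$, and every such cell has $\mu(A)\ge1/(e\,m\,s_j)$. Now (5) gives (14).

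A given $I_l$ meets $I_j^*$ for at most three indices $j$ with $s_j\ge2$. These are $l$ itself and the nearest such index on either side, because a cell that meets $I_l$ and $I_j$ contains all the intervals between them. Summing (14) over the $j$ with $s_j\ge2$, and using $h_{p+1}=h_p-\ln\alpha^p$, we get
$$V_{p+1}\le4V_p+\frac{Cm\ln n}{\sqrt k},\qquad\text{so that}\qquad V_P\le e^{C\sqrt{\ln n}}\Big(1+\frac m{\sqrt k}\Big). \tag{15}$$

**Step 3: conclusion.** Consider the term of $R(g_P)$ that corresponds to a cell $A$. If $\omega(h_P,A)<1$, it is at most $\mu(A)\,\omega(h_P,A)$. Otherwise we use $g_P\ge n^{-P}g$ and $x\ln\frac1{mx}\le x\ln n+\frac1{mn}$ to bound it by
$$CP\mu(A)\ln n+\frac1{mn}+\int_Af\ln^+\frac f{n^{1/\gamma}g}.$$
By (R) and $\ln^+t\le t^\gamma/\gamma$, the last integrals sum to at most $C/n$. Also,
$$\sum_i\mu(A_i^P)\,\omega(h_P,A_i^P)\le V_P\Big(\frac1m+2\max_i\mu(A_i^P)\Big).$$
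Together with (6), (13) and (15), this gives
$$D(f,g_{P+1})\le e^{C\sqrt{\ln n}}\Big(\frac1m+\sqrt{\frac mn}\Big).$$
Since $\sqrt{m/n}\le1/m+m^2/n$, Theorem 2 and (3) complete the proof. ∎

### 4.6 Proof of Theorem 4

We show that after $\lceil\ln^2n\rceil$ steps all blocks have length $O(\ln n)$, and then apply Lemma 5. Put $c=as/3$ and $\eta_p=\sup|\ln(f/g_p)|$.

**Step 1: the quantiles approach their targets.** On a cell $A$ of $g_p$, the number $m\mu(A)$ is an average of $f/g_p$. When this ratio is bounded above and below by constants, (5) gives
$$|\ln\alpha^p-\ln(m\mu(A))|\le C\ln n/\sqrt k\quad\text{on }A .$$
Consequently
$$\eta_1\le C\Big(m^{-s}+\frac{\ln n}{\sqrt k}\Big),\qquad\eta_{p+1}\le2\eta_p+\frac{C\ln n}{\sqrt k}\quad\text{if }\eta_p\le1. \tag{16}$$
With $P_0=\lceil c^{-1}\ln\ln n\rceil$, it follows that $\eta_p\le n^{-c}$ for $1\le p\le P_0$.

Suppose that $\eta_{p+1}\le2n^{-c}$. By (2), the interval $E$ between $q_i^p$ and $q_i^{p+1}$ satisfies
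$$n\mu(E)=\big(1+O(n^{-c})\big)\,|d_i^p|. \tag{17}$$
Since $|d_i^{p+1}|=\big||d_i^p|-N(E)\big|$, (4) yields
$$|d_i^{p+1}|\le Cn^{-c}|d_i^p|+C\sqrt{(|d_i^p|+\ln n)\ln n}.$$
The numbers $y_p=1+\max_i|d_i^p|/\ln n\le n$ thus satisfy $y_{p+1}\le Cy_p^{1-c}$. So $\ln y_p\le C+(1-c)^p\ln n$ for as long as the bound on $\eta$ persists.

For $p\ge P_0$ this means $\max_i|d_i^p|\le C\ln n$, which in turn gives $\eta_{p+1}\le\eta_p+C\ln n/K$. As $K\ge n^a$, induction shows that
$$\eta_p\le2n^{-c}\quad\text{and}\quad\max_i|d_i^p|\le C\ln n\qquad\text{for }P_0\le p\le\ln^3n. \tag{18}$$

**Step 2: regular indices freeze.** Call $i\in\{1,\dots,m-1\}$ *regular* if
$$n\mu\big([X_{(ik+1-j')},X_{(ik+j)}]\big)\ge\tfrac34(j+j')\qquad\text{for all }1\le j,j'\le k/2 .$$
Let $i$ be regular, and consider times in the range of (18). If $d_i^p=j>0$ and $d_i^{p+1}=-j'<0$, the quantile has crossed the interval just displayed. By (17), $\frac54j\ge\frac34(j+j')$, so $j'\le\frac23j$. The opposite change of sign is symmetric.

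While the sign is constant, $|d_i^p|$ does not increase. Hence there are at most $C\ln\ln n$ changes of sign. During a run of constant sign, $nF(q_i^p)$ moves monotonically by at least $3/4$ per step, within a range of length at most $C\ln n$ by (4) and (18). Each run therefore lasts at most $C\ln n$ steps. It follows that $i$ is frozen at time $P_1=\lceil\ln^2n\rceil$.

**Step 3: regular indices are frequent.** The vector $(\mu(J_j))_{0\le j\le n}$ has the law of $(Z_j/\Gamma)$, where the $Z_j$ are independent standard exponential variables and $\Gamma$ is their sum. Except with exponentially small probability, $\Gamma\le1.2\,n$. In that case $i$ is regular as soon as $Z_{ik}\ge2$ and
$$\sum_{u=1}^tZ_{ik+u}\ge0.9\,t,\qquad\sum_{u=1}^tZ_{ik-u}\ge0.9\,t\qquad(1\le t\le k/2-1).$$
These events are independent for different $i$. Their probabilities are bounded below by a positive absolute constant, since a random walk with positive drift stays nonnegative with positive probability.

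Take $L=\lceil C\ln n\rceil$. With probability at least $1-n^{-2}$, every set of $L-1$ consecutive indices in $\{1,\dots,m-1\}$ then contains a regular one. On the intersection of this event with $\Omega_n$, all blocks of $g_{P_1}$ have length at most $L$.

**Step 4: conclusion.** By (18) and the bound $\mu(J_j)\ge n^{-5}$, we have $\Lambda(g_{P_1})\le C\ln n$. Lemma 5, applied to $g_{P_1}$, gives the bound on $T(g)$ and the oracle inequality for $P_1\le p\le p'$.

By (6), the first $P_1$ steps increase the divergence by at most $CP_1m\ln^2n/n\le Cm\ln^4n/n$ in total. This extends the inequality to all $p\le p'$. Finally, by (16),
$$D(f,g_1)=\int f\psi(g_1/f)\le C\eta_1^2\le C\Big(m^{-2s}+\frac{m\ln^2n}n\Big),$$
which yields the last assertion. ∎
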